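\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Imid}{CI_{\mathrm{mid}}}
\newcommand{\Isym}{CI_{\mathrm{sym}}}
\newcommand{\Ideg}{CI_{\mathrm{deg}}}
\newcommand{\Isplit}{CI_{\mathrm{split}}}

\title{The exact cost of post-selection inference for network structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Auerbach, Auerbach and McKenzie (2026) construct confidence intervals that simultaneously cover the densities of connections between all large groups in a network. They determine the best possible width up to a factor of about 400 at the 95 percent level. We close this gap for networks with growing degrees and arbitrary heterogeneity. The optimal width at a given model is $(1+o(1))w$, where $w$ is the expected cut norm of the noise. It is attained by centering the intervals halfway between the data and an accurate reference model. Intervals centered at the estimated density need exactly twice this width. Twice $w$ is also the exact minimax width over sparse unweighted networks, and the same argument proves a conjecture of those authors for model classes that allow small row effects. Our intervals are valid in finite samples whenever connections are bounded and independent, even if the reference model is wrong. One of them uses only the observed degrees, and in sparse networks with growing degrees it is asymptotically 2.53 times narrower than their rate-optimal interval.
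\end{abstract}

\section{Introduction}

A claim that a network has communities, a core, or separate markets usually rests on a comparison of link densities across groups of agents. The groups are often found by examining the same network, and a search over exponentially many groupings turns up large differences even when all links are equally likely. Auerbach, Auerbach and McKenzie (2026), henceforth AAM, protect such comparisons with intervals that cover the densities of all large groups at once. The protection is expensive: in one of their three applications, no finding survives it. We ask how much of the expense is unavoidable.

AAM answer this question up to a constant. They define a scale $\bar\tau$ and show that an interval $CI_2$ of width about $2\bar\tau$ is asymptotically valid when its scale parameters can be estimated. They also show that intervals containing the estimated density need width at least $c^*(\alpha)\bar\tau$, where $c^*(0.05)\approx0.005$.

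To see how one can do better, write the adjacency matrix as signal plus noise, $Y=\mu+\epsilon$, and let $\mu^0$ be a guess for $\mu$. The observed residual and twice the error of the midpoint are
\[
Y-\mu^0=(\mu-\mu^0)+\epsilon,\qquad
2\Big(\mu-\frac{Y+\mu^0}{2}\Big)=(\mu-\mu^0)-\epsilon .
\]
They differ only in the sign of the noise. If this sign has little effect on the largest group sum, then the error of the midpoint is about half the size of the observed residual. This holds whether or not the guess is good. When it is good, the resulting intervals are half as wide as the best intervals centered at the data. We show that the sign is negligible when degrees grow, and that no valid procedure improves on the result.

\subsection{Organization of the paper}

Sections~\ref{sec:model} and~\ref{sec:posi} describe the model and the coverage requirement. Section~\ref{sec:main} contains the results, which improve Propositions~2 and~4 of AAM in three ways.

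First, coverage holds at every sample size and for groups of every size, with no nondegeneracy condition and no consistent variance estimator (Proposition~\ref{p:cover}).

Second, the upper and lower bounds on the width agree to first order, and the lower bound is no longer confined to intervals that contain the point estimate (Proposition~\ref{p:exact}). With growing degrees, $CI_2$ is between $5.06$ and $10.13$ times the optimal width at a given model. Without growing degrees our bounds differ by a factor of two, and the upper bound can be the correct one (Proposition~\ref{p:two}).

Third, we find the exact constant when a single procedure must be narrow throughout a class of sparse networks (Proposition~\ref{p:minimax}). This yields the worst-case lower bound conjectured by AAM, under a richness condition on the class (Corollary~\ref{c:conj}).

Section~\ref{sec:ill} works through three standard models and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

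\subsection{Related work}

Simultaneous coverage as a remedy for arbitrary selection is due to Berk et al.\ (2013). The network formulation is that of AAM, whose bounds on the cut norm build on Alon and Naor (2006), Rudelson and Vershynin (2007), and Gittens and Tropp (2009). Ancell, Witten and Kessler (2025) instead split the network and require the groups to be selected from one part. Klopp and Verzelen (2019) obtain the minimax rate for estimating $\mu$ in cut norm. For square matrices their lower bound has the same order as our Proposition~\ref{p:minimax}, with an unspecified constant.

Asking for validity everywhere and small size at a given model follows the literature on Euclidean confidence balls. See Li (1989), Beran and D\"umbgen (1998), and Baraud (2004), who also studies the cost of an unknown variance. Intervals scaled by the distance from one observation to a prior guess appear in Blachman and Machol (1987). Thresholds computed from random signs are standard; see Koltchinskii (2001) and Arlot, Blanchard and Roquain (2010). Our use of a pilot sample follows Robins and van der Vaart (2006), with entries sampled as in Li, Levina and Zhu (2020).

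Our main tool, Lemma~\ref{l:flip}, uses Lindeberg's replacement method. The method was applied to maxima over spin configurations by Chatterjee (2005) and to sparse graphs by Sen (2018); see also Dembo, Montanari and Sen (2017) and Jagannath, Ko and Sen (2018). We smooth the maximum at a different scale for each node, which gives an explicit error bound with no restriction on heterogeneity. Lemma~\ref{l:dec} is a Chevet-type comparison, proved one entry at a time as in the contraction inequality of Maurer (2016).

\section{Model and inference problem}\label{sec:model}

\subsection{Model}

The data are an $N_1\times N_2$ matrix $Y$. As in AAM, all statements are conditional on the systematic determinants of link formation, and an undirected network is stored as an upper triangular matrix.

\begin{assumption}\label{a:model}
The entries of $Y$ are independent and take values in $[-B,B]$, where $B$ is known.
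\end{assumption}

A \emph{model} $F=\{F_{ij}\}$ lists the laws of the entries. We write $\mathcal F_B$ for the set of all models of the given dimensions that satisfy Assumption~\ref{a:model}, which is maintained throughout. A model is \emph{unweighted} if its entries lie in $\{0,1\}$, and then $B=1$. Put $\mu=\E_FY$ and $\epsilon=Y-\mu$.

\subsection{Inference problem}

A pair of nonempty groups is coded by $g=(g_1,g_2)\in\{0,1\}^{N_1}\times\{0,1\}^{N_2}$. Let $m(g)$ be the product of the two group sizes, and for a matrix $Z$ let $Z(g)=\sum_{ij}Z_{ij}g_{i,1}g_{j,2}$. The density of connections and its estimate are
\[
\theta(g)=\mu(g)/m(g),\qquad \hat\theta(g)=Y(g)/m(g).
\]
The researcher wants an interval for $\theta(g)$ at a pair $g$ chosen after seeing $Y$.

\section{Post-selection inference}\label{sec:posi}

\subsection{Coverage and width}

Let $\G$ be any nonempty set of pairs of nonempty groups. AAM use the set $\G_c$ of pairs whose groups both have relative size at least $c\in(0,1/2]$.

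A collection $I=\{I(g)\}_{g\in\G}$ of intervals may depend on $Y$ and on independent randomization. It \emph{covers} if $\theta(g)\in I(g)$ for all $g\in\G$. It is \emph{valid on} $\mathcal F$ if $\Pp_F(I\text{ covers})\ge1-\alpha$ for every $F\in\mathcal F$. A valid collection has level $1-\alpha$ under every rule for selecting $g$ from $\G$. Its \emph{width} is
\[
W(I)=\max_{g\in\G}\,m(g)\,|I(g)|,
\]
which is the quantity bounded in Proposition~4 of AAM.

\subsection{Terminology and notation}

We call each row and each column a \emph{node}, so there are $N_1+N_2$ nodes. The row or column of $Z$ at node $v$ is $Z_v$. Define
\[
\|Z\|_\G=\max_{g\in\G}|Z(g)|,\qquad
\|Z\|_\dagger=\sum_v\|Z_v\|_2,\qquad
\|Z\|_\ddagger=\sum_v\|Z_v\|_3 .
\]
The first is the cut norm restricted to $\G$. The Frobenius norm is $\|Z\|_F$, and $\circ$ is the entrywise product. The population scales are
\[
w=\E\|\epsilon\|_\G,\qquad \tau=\E\|\epsilon\|_\dagger,\qquad
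\kappa=\E\|\epsilon\|_\ddagger,\qquad s^2=\sum_{ij}\Var Y_{ij}.
\]
Throughout, $\gamma=1/\sqrt{2\pi}\approx0.399$.

In this notation, $CI_2$ has width $2(\hat{\bar\tau}+\sqrt{-2\ln\alpha}\,\hat V)$, where $\hat{\bar\tau}$ and $\hat V$ estimate $\bar\tau=1.01\tau+0.25s$ and $V=(4B\tau+s^2+Bs)^{1/2}$.

Limits are taken along sequences of models with $B$ and $\alpha$ fixed and $\G\supseteq\G_{1/2}$. This includes every $\G_c$ and the set of all pairs.

\section{Main results}\label{sec:main}

\subsection{Three confidence intervals}

Fix a nonrandom \emph{reference matrix} $\mu^0$ with entries in $[-B,B]$. The choice $\mu^0=0$ is allowed. Put
\[
X=Y-\mu^0,\qquad \theta^0(g)=\frac{\mu^0(g)}{m(g)},\qquad
\ell=\ln(4/\alpha),\qquad \hat r=\sqrt{2\ell}\,\|X\|_F+5B\ell .
\]

\subsubsection{Midpoint interval}
The interval motivated in the introduction is
\begin{equation}\label{e:mid}
\Imid(g)=\left[\frac{\hat\theta(g)+\theta^0(g)}2\pm\frac{\|X\|_\G+4\|X\|_\ddagger+10\hat r}{2m(g)}\right]
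\cap\left[\theta^0(g)\pm\frac{\|X\|_\G+\hat r}{m(g)}\right].
\end{equation}
The term $4\|X\|_\ddagger$ pays for asymmetry of the noise, and the second bracket limits the width when this term is large. The interval always contains both $\hat\theta(g)$ and $\theta^0(g)$. In particular, it cannot be used to reject the reference.

\subsubsection{Symmetric interval}
Let $\eta$ be a matrix of independent uniform signs and let $\hat w=\E_\eta\|\eta\circ X\|_\G$, where $X$ is held fixed. Define
\begin{equation}\label{e:sym}
\Isym(g)=\hat\theta(g)\pm\frac{\hat w+\min\{\hat w,\,4\|X\|_\ddagger\}+10\hat r}{m(g)} .
\end{equation}

\subsubsection{Degree interval}
For an unweighted network, let $D_v$ be the sum of the entries of $Y_v$ and let $n_+$ be the number of nodes with $D_v>0$. With $\mu^0=0$, define
\begin{equation}\label{e:deg}
\Ideg(g)=\hat\theta(g)\pm\frac{\gamma\sum_v\sqrt{D_v}+(1-\gamma)n_++3\hat r}{m(g)} .
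\end{equation}

\begin{remark}\label{r:comp}
The degree interval takes linear time to compute. The other two involve the cut norm, which is NP-hard to compute (Alon and Naor 2006). They remain valid if $\|X\|_\G$ and $\hat w$ are replaced by upper bounds, such as
\begin{align}
\|X\|_\G&\le\tfrac14\Big(\sqrt{N_1N_2}\,\|X\|_{\rm op}+\|X\|_\spadesuit+\Big|\sum_{ij}X_{ij}\Big|\Big),\label{e:spec}\\
\hat w&\le\gamma\|X\|_\dagger+\tfrac12\|X\|_\ddagger+\|X\|_F .\label{e:closed}
\end{align}
Here $\|X\|_\spadesuit$ is the total of the absolute row sums and absolute column sums. Inequality \eqref{e:spec} follows by writing each group indicator as the average of the all-ones vector and a sign vector, as in Lemma~1 of AAM. Inequality \eqref{e:closed} is part of Lemma~\ref{l:sum}.
\end{remark}

\subsection{Assumptions}

The next two assumptions are used only to evaluate widths. The first asks that the network be noisy enough.

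\begin{assumption}\label{a:nd}
\textup{(w)} $s\to\infty$. \quad \textup{(s)} $s\to\infty$ and $\kappa/\tau\to0$.
\end{assumption}

Part (w) is Assumption~2(w) of AAM. Part (s) is what we mean by growing degrees, and it is implied by their Assumption~2(s). In an unweighted model with link probabilities at most $1/2$ and expected degrees $d_v$, it holds if $s\to\infty$ and
\begin{equation}\label{e:degcond}
\sum_v\min\{d_v,d_v^{1/3}\}=o\Big(\sum_v\min\{d_v,d_v^{1/2}\}\Big).
\end{equation}
Degrees may therefore grow arbitrarily slowly and at different rates, and most nodes may be isolated.

The second assumption asks that the reference be accurate.

\begin{assumption}\label{a:ref}
\textup{(i)} $\|\mu-\mu^0\|_\dagger=o(\tau)$. \quad \textup{(ii)} $\|\mu-\mu^0\|_\G=o(\tau)$.
\end{assumption}

Part (i) holds with $\mu^0=0$ in every unweighted model that satisfies \eqref{e:degcond} and is \emph{sparse}, meaning that $\max_{ij}\mu_{ij}\to0$. Lemma~\ref{l:suff} verifies these sufficient conditions. Part (ii) is substantive and is needed only for the midpoint interval. Section~\ref{sec:split} allows the reference to be estimated.

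\subsection{Results}

\subsubsection{Simultaneous inference results}

\begin{proposition}\label{p:cover}
For all $N_1$, $N_2$, $\G$, $\mu^0$ and $\alpha\in(0,1)$, the collections $\Imid$ and $\Isym$ are valid on $\mathcal F_B$, and $\Ideg$ is valid on the set of all unweighted models.
\end{proposition}

The proof does not estimate any variance consistently. It compares the expectation of the largest error with the expectation of an observable statistic, and then shows that their difference concentrates.

The next result relates $w$ to the scale used by AAM.

\begin{proposition}\label{p:size}
Under Assumption~\ref{a:nd}(w), we have $\tau\to\infty$, $s=o(\tau)$, $\|\epsilon\|_\G/w\to_p1$, and
\[
\frac1{8\sqrt2}-o(1)\le\frac w\tau\le1+o(1).
\]
Under Assumption~\ref{a:nd}(s), $\ \gamma/2-o(1)\le w/\tau\le\gamma+o(1)$.
\end{proposition}

It follows that $\bar\tau\sim1.01\tau$ and $V=o(\tau)$. With ratio-consistent scale estimators, $CI_2$ thus has width $(2.02+o_p(1))\tau$. Under Assumption~\ref{a:nd}(s) this is asymptotically between $5.06w$ and $10.13w$, and the shorter intervals $\hat\theta(g)\pm0.4\,\hat{\bar\tau}/m(g)$ already cover with probability tending to one.

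\subsubsection{Optimality results}

A lower bound for arbitrary intervals must require coverage at more than one model, since otherwise $I(g)=\{\theta(g)\}$ would qualify. For $t\in(0,1]$, let $\mathcal N_t(F)$ consist of $F$ and the models
\[
F^y_{ij}=(1-t)F_{ij}+t\,(\text{point mass at }y_{ij}),
\]
where $y$ ranges over the support of $\Pp_F$. These models belong to $\mathcal F_B$ and are unweighted if $F$ is. Each of their entries retains at least a fraction $1-t$ of its variance under $F$. Our main result is the following.

\begin{proposition}\label{p:exact}
Suppose Assumption~\ref{a:nd}(w) holds, and fix $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] If $\hat\theta(g)\in I(g)$ for all $g$, then
\[
\Pp_F\big(I\text{ covers and }W(I)\le(1-\delta)w\big)\to0 .
\]
If every $I(g)$ is centered at $\hat\theta(g)$, the same holds with $2w$ in place of $w$.
\item[(ii)] If $I$ is any collection with $\liminf\,\inf_{F'\in\mathcal N_t(F)}\Pp_{F'}(I\text{ covers})\ge1-\alpha$, then
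\[
\limsup\,\Pp_F\big(W(I)\le(1-\delta)\,t\,w\big)\le2\alpha .
\]
\item[(iii)] Under Assumption~\ref{a:ref}, $W(\Imid)\le(2+o_p(1))w$. If Assumption~\ref{a:nd}(s) also holds, then
\[
W(\Imid)/w\to_p1 .
\]
\item[(iv)] Under Assumptions~\ref{a:nd}(s) and~\ref{a:ref}(i), $W(\Isym)/w\to_p2$. If also the model is unweighted and $\mu^0=0$, then $W(\Ideg)/\tau\to_p\sqrt{2/\pi}$.
\end{itemize}
\end{proposition}

Take $\alpha<1/2$ and any sequence of models with growing degrees. By (iii) with $\mu^0=\mu$, some collection valid on $\mathcal F_B$ has width at most $(1+\delta)w$ with probability tending to one. By (ii) with $t=1$, no valid collection does so with width $(1-\delta)w$. In this sense $w$ is the exact optimal width at $F$. The conclusion extends to every $\alpha$ for nonrandomized collections. Such a collection must contain $\hat\theta$ in order to be valid at deterministic networks, so (i) applies.

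The midpoint interval contains $\hat\theta$. Parts (i) and (iii) therefore identify the sharp threshold in Proposition~4 of AAM: $c^*(\alpha)\bar\tau$ should be replaced by $w$, and below this threshold coverage tends to zero. Even under Assumption~\ref{a:nd}(w) alone, $w$ eventually exceeds $0.087\,\bar\tau$, whereas $c^*(\alpha)<0.028$ for every $\alpha$.

Without growing degrees, Proposition~\ref{p:exact} places the optimal width between $w$ and $2w$. The upper end occurs, so the extra condition in (iii) cannot simply be dropped.

\begin{proposition}\label{p:two}
There is a sequence of models satisfying Assumption~\ref{a:nd}(w) along which every collection valid on $\mathcal F_B$ has $\limsup\Pp_F(W(I)\le(2-\delta)w)\le2\alpha$ for all $\delta>0$.
\end{proposition}

We next ask what is possible without an accurate reference. Let $N_2\le N_1$, and let $\rho\to0$ and $h\to0$ be positive with $h^2N_2\rho\to\infty$. Let $\mathcal R$ be the family of unweighted models with
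\[
\mu_{ij}=p_i\in[\rho,(1+h)\rho].
\]
These are Erd\H os--R\'enyi models perturbed by row effects of vanishing relative size. All their variances are known to first order.

\begin{proposition}\label{p:minimax}
Put $u=N_1\sqrt{N_2\rho}$. For every collection $I$ and every $\delta\in(0,1)$,
\[
\inf_{F\in\mathcal R}\Pp_F\Big(I\text{ covers and }W(I)\le(1-\delta)\sqrt{2/\pi}\;u\Big)\to0 .
\]
Moreover, $\tau\le(1+o(1))(1+\sqrt{N_2/N_1})\,u$ uniformly on $\mathcal R$.
\end{proposition}

When $N_2/N_1\to0$, the threshold $\sqrt{2/\pi}\,u$ is asymptotically at least $\sqrt{2/\pi}\,\tau$, and hence at least $2w$ by Proposition~\ref{p:size}. On the other hand, $\Isym$ with $\mu^0=0$ attains $2w$, and $\Ideg$ attains $\sqrt{2/\pi}\,\tau$, along every sequence of sparse unweighted models satisfying \eqref{e:degcond} and $s\to\infty$. Over these models, with all shapes of matrix allowed, the minimax value of $W/w$ among all valid collections is therefore exactly $2$. The minimax value of $W/\tau$ is exactly $\sqrt{2/\pi}$.

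AAM conjecture that their lower bound extends to intervals that need not contain $\hat\theta$, provided that coverage is evaluated at the least favorable model of the class. Their example of a single Bernoulli sequence shows that some richness of the class is needed. Containing $\mathcal R$ is enough, and the constant can be raised from $c^*(\alpha)$ to $0.39$.

\begin{corollary}\label{c:conj}
Let $\mathcal F$ contain a sequence of families $\mathcal R$ as above, and suppose $\hat{\bar\tau}/\bar\tau\to_p1$ uniformly on $\mathcal F$. Then every collection with $W(I)\le0.39\,\hat{\bar\tau}$ satisfies
\[
\liminf_{F\in\mathcal F:\,N_1,N_2\to\infty}\Pp_F(I\text{ covers})=0 .
\]
\end{corollary}

\subsubsection{Estimating the reference}\label{sec:split}

Let $S$ be a matrix of independent Bernoulli$(\beta)$ variables, independent of $Y$, and put $\bar S_{ij}=1-S_{ij}$. Let $\hat\mu$ be any function of $(S,S\circ Y)$ with entries in $[-B,B]$. Compute $\Isym$ from $S\circ Y$ with reference $0$, and compute $\Imid$ from $\bar S\circ Y$ with reference $\bar S\circ\hat\mu$. In both, use $\alpha/2$ in place of $\alpha$. Define $\Isplit(g)$ by adding the corresponding endpoints of the two intervals.

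\begin{proposition}\label{p:split}
The collection $\Isplit$ is valid on $\mathcal F_B$. Suppose that Assumption~\ref{a:nd}(s) holds, $\beta\to0$, $\E\|Y\|_\dagger=O(\tau)$, and $\sum_{ij}|\hat\mu_{ij}-\mu_{ij}|=o_p(\tau)$. Then $W(\Isplit)\le(1+o_p(1))w$.
\end{proposition}

The condition on $\E\|Y\|_\dagger$ is automatic in unweighted models with link probabilities at most $1/2$, because there $Y_{ij}\le2|\epsilon_{ij}|$.

\section{Illustrations}\label{sec:ill}

\subsection{Homogeneous network}

Let $Y$ be $N\times N$ with independent Bernoulli$(\rho)$ entries, where $\rho\in(0,1)$ is fixed, and take $\mu^0=\mu$. In units of $\sqrt{\rho(1-\rho)}\,N^{3/2}$, both $\tau$ and $N\|\epsilon\|_{\rm op}$ tend to $2$, the latter by Geman (1980), and $\|\epsilon\|_\spadesuit$ tends to $4\gamma$. The limiting widths in these units are as follows.

\begin{center}
\begin{tabular}{lc}
\toprule
$CI_2$ with known scales & $4.04$\\
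$\Isym$ with the linear-time bound \eqref{e:closed} & $1.60$\\
$\Imid$ with the polynomial-time bound \eqref{e:spec} & $0.90$\\
$\Imid$, and the matching lower bound & $w$, between $0.39$ and $0.80$\\
Lower bound of AAM at $\alpha=0.05$ & $0.01$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Network with unknown communities}

Consider an $N\times N$ blockmodel with a fixed number of blocks, each of size proportional to $N$. Let the link probabilities be of order $\rho$ and at most $1/2$, with $N\rho\to\infty$. Suppose that, for some $\beta\to0$ with $\beta N\to\infty$, a clustering algorithm recovers the blocks from $(S,S\circ Y)$ with probability tending to one.

Let $\hat\mu$ consist of the block averages of the sampled entries. Each has error $O_p(\sqrt{\rho/\beta}/N)$, so $\sum_{ij}|\hat\mu_{ij}-\mu_{ij}|=O_p(N\sqrt{\rho/\beta})$. This is negligible relative to $\tau\asymp N\sqrt{N\rho}$. Thus $\Isplit$ attains the optimal width without knowledge of the blocks or the probabilities, and it stays valid if the blockmodel is false.

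\subsection{Sparse network with heterogeneous degrees}

Consider any sparse unweighted model satisfying \eqref{e:degcond} and $s\to\infty$. No rank or smoothness restriction is placed on $\mu$. With ratio-consistent scale estimators in $CI_2$,
\[
W(CI_2)/W(\Ideg)\to_p1.01\sqrt{2\pi}\approx2.53 .
\]

\section{Conclusion}\label{sec:concl}

With growing degrees, simultaneous inference on group densities requires width $w$ at a given model and width $2w$ in the worst case over sparse unweighted models. Both widths are attained by intervals that are valid in finite samples.

The results have three limitations. The optimality statements are asymptotic, and with typical degree $d$ the asymmetry correction has relative size of order $d^{-1/6}$. At moderate degrees, the degree interval, which has no such term, is the natural choice. Next, we do not know whether width $w$ can be attained in polynomial time in general. Finally, our criterion is the maximum over groups, so the first interval of AAM may still be shorter for a particular pair.

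\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Alon, N. and A. Naor (2006). Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35.
\item Ancell, E., D. Witten and D. Kessler (2025). Post-selection inference with a single realization of a network. arXiv:2508.11843.
\item Arlot, S., G. Blanchard and E. Roquain (2010). Some nonasymptotic results on resampling in high dimension, I. \emph{Ann. Statist.} 38.
\item Auerbach, E., J. Auerbach and S. McKenzie (2026). Post-selection inference for network structure. arXiv:2607.00312.
\item Baraud, Y. (2004). Confidence balls in Gaussian regression. \emph{Ann. Statist.} 32.
\item Beran, R. and L. D\"umbgen (1998). Modulation of estimators and confidence sets. \emph{Ann. Statist.} 26.
\item Berk, R., L. Brown, A. Buja, K. Zhang and L. Zhao (2013). Valid post-selection inference. \emph{Ann. Statist.} 41.
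\item Blachman, N. and R. Machol (1987). Confidence intervals based on one or more observations. \emph{IEEE Trans. Inform. Theory} 33.
\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.
\item Dembo, A., A. Montanari and S. Sen (2017). Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45.
\item Geman, S. (1980). A limit theorem for the norm of random matrices. \emph{Ann. Probab.} 8.
\item Gittens, A. and J. Tropp (2009). Error bounds for random matrix approximation schemes. arXiv:0911.4108.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38.
\item Jagannath, A., J. Ko and S. Sen (2018). MAX $\kappa$-CUT and the inhomogeneous Potts spin glass. \emph{Ann. Appl. Probab.} 28.
\item Klopp, O. and N. Verzelen (2019). Optimal graphon estimation in cut distance. \emph{Probab. Theory Related Fields} 174.
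\item Koltchinskii, V. (2001). Rademacher penalties and structural risk minimization. \emph{IEEE Trans. Inform. Theory} 47.
\item Li, K.-C. (1989). Honest confidence regions for nonparametric regression. \emph{Ann. Statist.} 17.
\item Li, T., E. Levina and J. Zhu (2020). Network cross-validation by edge sampling. \emph{Biometrika} 107.
\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{Algorithmic Learning Theory}.
\item Robins, J. and A. van der Vaart (2006). Adaptive nonparametric confidence sets. \emph{Ann. Statist.} 34.
\item Rudelson, M. and R. Vershynin (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54.
\item Sen, S. (2018). Optimization on sparse random hypergraphs and spin glasses. \emph{Random Structures Algorithms} 53.
\item Szarek, S. (1976). On the best constants in the Khinchin inequality. \emph{Studia Math.} 58.
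\end{list}}

\appendix
\section{Proof of claims}

\subsection{Terminology and notation}

We view $g$ as a vector $(g_v)$ indexed by nodes, and write $g_i$ and $g_j$ for its coordinates at row $i$ and column $j$. Let
\[
\Lambda(Z)=\max_{g\in\G}Z(g),\qquad\text{so that}\qquad \|Z\|_\G=\max\{\Lambda(Z),\Lambda(-Z)\}.
\]
Put $\Delta=\mu-\mu^0$, so that $X=\Delta+\epsilon$. Put $r=\sqrt{2\ell}\,s+B\ell$.

A random matrix or vector is a \emph{noise array} if its entries are independent, bounded and centered. A function is \emph{$L$-Lipschitz} if it is $L$-Lipschitz in each entry separately. The functions $\Lambda$, $\|\cdot\|_\G$ and $X\mapsto\hat w$ are $1$-Lipschitz. The norms $\|\cdot\|_\dagger$ and $\|\cdot\|_\ddagger$ are $2$-Lipschitz. Also $\|Z\|_\ddagger\le\|Z\|_\dagger$ and $2\|Z\|_F\le\|Z\|_\dagger$.

We use two elementary inequalities. First, if $q$ is a sum of independent variables in $[0,b]$ and $\E q=\lambda$, then
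\begin{equation}\label{e:root}
\E\sqrt q\ge\lambda/\sqrt{\lambda+b}.
\end{equation}
Indeed, H\"older's inequality gives $\lambda\le(\E\sqrt q)^{2/3}(\E q^2)^{1/3}$, and $\E q^2\le\lambda^2+b\lambda$.

Second, if $\G\supseteq\G_{1/2}$ and $Z$ has row sums $z_i$, then
\begin{equation}\label{e:rows}
\|Z\|_\G\ge\min\Big\{\sum_i(z_i)_+,\sum_i(z_i)_-\Big\}=\frac12\sum_i|z_i|-\frac12\Big|\sum_iz_i\Big| .
\end{equation}
To see this, note that one of the sets $\{i:z_i\ge0\}$ and $\{i:z_i\le0\}$ contains at least half the rows, and pair it with all the columns. AAM use this choice to prove their Proposition~3. The same bound holds for column sums.

\subsection{Lemmas}

\subsubsection{A concentration lemma}

\begin{lemma}\label{l:conc}
Let $f$ be $L$-Lipschitz.
\begin{itemize}
\item[(a)] If $Z$ has independent bounded entries with total variance $s_Z^2$, then $\Var f(Z)\le L^2s_Z^2$ and $\E\|Z\|_\G\le\max_\pm\E\Lambda(\pm Z)+s_Z$.
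\item[(b)] $\Pp(f(Y)>\E f(Y)+Lr)\le\alpha/4$.
\item[(c)] $\Pp(\hat r<r)\le\alpha/4$.
\end{itemize}
\end{lemma}

\begin{proof}
Reveal the entries one at a time. Given the past, the martingale increment of $f(Z)$ at entry $ij$ is a centered $L$-Lipschitz function of $Z_{ij}$. Its conditional variance is therefore at most $L^2\Var Z_{ij}$, which proves the variance bound. It follows that $\E(\Lambda(\pm Z)-\E\Lambda(\pm Z))_+\le s_Z/2$ for each sign, and adding these two terms gives the rest of (a).

For $Z=Y$ the increments are also bounded by $2BL$. Bernstein's bound on each conditional moment generating function gives
\[
\ln\E e^{\lambda(f-\E f)}\le\frac{L^2s^2\lambda^2}{2(1-2BL\lambda/3)},\qquad 0<\lambda<\frac3{2BL}.
\]
Hence $f-\E f$ exceeds $Ls\sqrt{2\ell}+2BL\ell/3$ with probability at most $e^{-\ell}$ (Boucheron, Lugosi and Massart 2013, Sections 2.4 and 2.8). This proves (b).

For (c), let $q=\|X\|_F^2$ and $\bar q=\E q\ge s^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $X_{ij}^2\le4B^2$, we have $\E e^{\lambda(\bar q-q)}\le e^{2B^2\bar q\lambda^2}$ for $\lambda>0$. So $q\ge\bar q-2B\sqrt{2\ell\bar q}$ with probability at least $1-e^{-\ell}$. On this event $s\le\sqrt{\bar q}\le\sqrt q+2B\sqrt{2\ell}$, and therefore $r\le\hat r$.
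\end{proof}

\subsubsection{Lemmas comparing expected maxima}

The first comparison bounds the effect of changing the signs of the noise.

\begin{lemma}\label{l:flip}
\textup{(a)} Let $Z$ be a noise array, $\Gamma$ a fixed matrix, and $\eta$ a fixed matrix of signs. Then
\[
|\E\Lambda(\Gamma+Z)-\E\Lambda(\Gamma+\eta\circ Z)|\le2\,\E\|Z\|_\ddagger .
\]
\textup{(b)} If the vector $\xi$ is a noise array and the $\eta_k$ are fixed signs, then
\[
\Big|\E\Big(\sum_k\xi_k\Big)_+-\E\Big(\sum_k\eta_k\xi_k\Big)_+\Big|\le2\,\E\|\xi\|_3 .
\]
\end{lemma}

\begin{proof}
We prove (a) in four steps.

\medskip\noindent\textbf{Step 1: smoothing.}
Let $A(g)=\Gamma(g)$ on $\G$, and let $A$ be a large negative constant on the rest of $\{0,1\}^{N_1+N_2}$. Since $Z$ is bounded, the constant can be chosen so that $\Lambda(\Gamma+Z')=\max_g\{A(g)+Z'(g)\}$ for every matrix $Z'$ obtained from $Z$ by sign changes. The maximum now runs over the whole cube.

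Put $a_v=\E\|Z_v\|_3$. With independent standard normal variables $\zeta_v$, define
\[
\Psi(Z')=\E_\zeta\max_g\Big\{A(g)+Z'(g)+\sum_va_v\zeta_vg_v\Big\}.
\]
By Jensen's inequality and $\E(\zeta_v)_+=\gamma$,
\begin{equation}\label{e:smooth}
0\le\Psi(Z')-\Lambda(\Gamma+Z')\le\gamma\sum_va_v .
\end{equation}

\noindent\textbf{Step 2: dependence on one entry.}
Fix an entry $ij$ that is not almost surely zero, so that $a=a_i$ and $b=a_j$ are positive. Condition on the other entries and on all $\zeta_v$ except $\zeta_i$ and $\zeta_j$. Put $U=a\zeta_i$ and $T=b\zeta_j$. As a function of the value $z$ of entry $ij$, the expected maximum is
\[
\phi(z)=\E\max\{A_{00},\ A_{10}+U,\ A_{01}+T,\ A_{11}+z+U+T\}
\]
for some real numbers $A_{kl}$. Its derivative is $p(z)=\Pp(E_1\cap E_2\cap E_3)$, where
\[
E_1=\{U+z>c_1\},\qquad E_2=\{T+z>c_2\},\qquad E_3=\{U+T+z>c_3\},
\]
and $c_1=A_{01}-A_{11}$, $c_2=A_{10}-A_{11}$, $c_3=A_{00}-A_{11}$.

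We claim that $p'$ is Lipschitz with constant $K=\frac37(a^{-2}+b^{-2})$. Let $z_0=c_1+c_2-c_3$. Let $k_1=(2\pi e)^{-1/2}<0.242$ be the largest slope of the standard normal density.

If $z\le z_0$, then $E_1\cap E_2\subseteq E_3$, so $p=\Pp(E_1)\Pp(E_2)$. Hence
\[
|p''|\le\frac{k_1}{a^2}+\frac{2\gamma^2}{ab}+\frac{k_1}{b^2}\le(k_1+\gamma^2)(a^{-2}+b^{-2})\le K .
\]

If $z\ge z_0$, then $E_3\subseteq E_1\cup E_2$, so $p=\Pp(E_1\cap E_3)+\Pp(E_2\cap E_3)-\Pp(E_3)$. Now $E_1\cap E_3=\{U+z>\max(c_1,c_3-T)\}$. Conditioning on $T$ shows that its probability has second derivative at most $k_1/a^2$ in absolute value. The other two terms are treated in the same way, which gives
\[
|p''|\le\frac{k_1}{a^2}+\frac{k_1}{b^2}+\frac{k_1}{a^2+b^2}\le\frac54k_1(a^{-2}+b^{-2})\le K .
\]

For $z>z_0$, the difference $\Pp(E_1)\Pp(E_2)-p(z)$ is the probability that $(U,T)$ lies in a right triangle with legs $z-z_0$. This is $O((z-z_0)^2)$, so the one-sided derivatives of $p$ agree at $z_0$. The claim follows.

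The claim gives $|p(x)+p(-x)-2p(0)|\le Kx^2$. The left side is also at most $1$, because $p$ is nondecreasing with values in $[0,1]$. Integrating from $0$ to $z$,
\begin{equation}\label{e:odd}
|\phi(z)-\phi(-z)-2zp(0)|\le\chi_a(z)+\chi_b(z),\qquad
\chi_a(z):=\min\Big\{|z|,\frac{|z|^3}{7a^2}\Big\}.
\end{equation}

\noindent\textbf{Step 3: changing the signs.}
Pass from $Z$ to $\eta\circ Z$ one entry at a time. At entry $ij$, the function $\phi$ is independent of $Z_{ij}$, so the linear term in \eqref{e:odd} has mean zero. Therefore
\begin{equation}\label{e:lind}
|\E\Psi(Z)-\E\Psi(\eta\circ Z)|\le\sum_{v:\,a_v>0}\ \sum_k\E\chi_{a_v}(Z_{v,k}),
\end{equation}
where $Z_{v,k}$ is the $k$th entry of $Z_v$.

\medskip\noindent\textbf{Step 4: summing at a node.}
Fix a node with entries $\xi_1,\dots,\xi_n$ and $a=\E\|\xi\|_3>0$. Let $R_k=\|(\xi_1,\dots,\xi_k)\|_3$, with $R_0=0$. The function $H(x,z)=(x^3+|z|^3)^{1/3}-x$ is convex and nonincreasing in $x\ge0$. Since $R_{k-1}$ is independent of $\xi_k$ and $\E R_{k-1}\le a$, Jensen's inequality gives
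\[
a=\sum_k\E H(R_{k-1},\xi_k)\ge\sum_k\E H(a,\xi_k).
\]
For $x>0$, the ratio $H(1,x)/x^3$ is nonincreasing and $H(1,x)/x$ is nondecreasing. So $\chi_1(x)/H(1,x)$ is largest at $x=\sqrt7$, where it is less than $2.646/1.69<1.6$. By homogeneity, $\chi_a(z)\le1.6H(a,z)$, and so $\sum_k\E\chi_a(\xi_k)\le1.6a$.

Combining this with \eqref{e:smooth} and \eqref{e:lind} bounds the difference in (a) by $(\gamma+1.6)\sum_va_v\le2\E\|Z\|_\ddagger$.

\medskip
For (b), let $a=\E\|\xi\|_3$, which we may assume positive, and replace $x_+$ by $\E(x+a\zeta)_+$. The error lies in $[0,\gamma a]$. As a function of one entry, the smoothed quantity has derivative $p(z)=\Pp(a\zeta+z>c)$ for some $c$, and $|p''|\le k_1/a^2$. Thus \eqref{e:odd} holds with right side $\chi_a(z)$, and Steps 3 and 4 apply with a single node.
\end{proof}

The second comparison reduces the cut norm to the fluctuations of the degrees.

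\begin{lemma}\label{l:dec}
If $Z$ is a noise array, then $\E\Lambda(Z)\le\frac12\E\|Z\|_\spadesuit$.
\end{lemma}

\begin{proof}
Let $\xi$ be bounded and centered, and let $\xi'$ be an independent copy. For any real numbers $A_{kl}$,
\begin{equation}\label{e:one}
\E\max_{k,l\in\{0,1\}}\{A_{kl}+\xi kl\}\le\E\max_{k,l\in\{0,1\}}\{A_{kl}+\xi k+\xi'l\}.
\end{equation}
To prove this, let $(k^*,l^*)$ maximize $A_{kl}$ over the three pairs other than $(1,1)$. Put $A^*=A_{k^*l^*}$ and $c=A_{11}-A^*$. The left side of \eqref{e:one} equals $A^*+\E(c+\xi)_+$. Keeping only the pairs $(1,1)$ and $(k^*,l^*)$, the right side is at least
\[
A^*+\E\big(c+(1-k^*)\xi+(1-l^*)\xi'\big)_+ .
\]
At least one of $k^*$ and $l^*$ is zero, so Jensen's inequality gives \eqref{e:one}.

Now enlarge the maximum in $\Lambda$ to the whole cube, and let $Z'$ be an independent copy of $Z$. Apply \eqref{e:one} to each entry in turn, conditionally on all other variables. This replaces $Z_{ij}g_ig_j$ by $Z_{ij}g_i+Z'_{ij}g_j$ without decreasing the expected maximum. At the end, the maximum equals $\sum_i(\sum_jZ_{ij})_++\sum_j(\sum_iZ'_{ij})_+$. Its mean is $\frac12\E\|Z\|_\spadesuit$ because the sums are centered.
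\end{proof}

\subsubsection{Additional lemmas}

For a nonzero vector $x$ and independent uniform signs $\eta_k$, we use two known bounds:
\begin{equation}\label{e:known}
\frac{\|x\|_2}{\sqrt2}\le\E\Big|\sum_k\eta_kx_k\Big|\le\|x\|_2,\qquad
\bigg|\,\E\Big|\sum_k\eta_kx_k\Big|-2\gamma\|x\|_2\bigg|\le\frac{\|x\|_3^3}{\|x\|_2^2}\le\|x\|_3 .
\end{equation}
The first is Khintchine's inequality with the constant of Szarek (1976). The second follows from Goldstein (2010), who shows that a sum of independent centered variables with total variance one is within Wasserstein-1 distance of the standard normal at most the sum of their third absolute moments.

\begin{lemma}\label{l:sum}
If $Z$ is a noise array, then
\[
\frac{\E\|Z\|_\dagger}{2\sqrt2}\le\E\|Z\|_\spadesuit\le2\,\E\|Z\|_\dagger,\qquad
\big|\E\|Z\|_\spadesuit-2\gamma\,\E\|Z\|_\dagger\big|\le5\,\E\|Z\|_\ddagger .
\]
For every fixed matrix $X$, we have $\E_\eta\|\eta\circ X\|_\G\le\|X\|_\dagger$, and \eqref{e:closed} holds.
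\end{lemma}

\begin{proof}
Let $\xi=Z_v$, and let $\eta$ be independent uniform signs. By symmetrization, $\E|\sum\xi_k|$ and $\E|\sum\eta_k\xi_k|$ are within a factor of two of each other. By Lemma~\ref{l:flip}(b), averaged over $\eta$, they differ by at most $4\E\|\xi\|_3$. Apply \eqref{e:known} conditionally on $\xi$ and sum over $v$ to obtain the display.

For fixed $X$, Lemmas~\ref{l:conc}(a) and~\ref{l:dec} give $\E_\eta\|\eta\circ X\|_\G\le\frac12\E_\eta\|\eta\circ X\|_\spadesuit+\|X\|_F$. The last two claims follow from \eqref{e:known} and $2\|X\|_F\le\|X\|_\dagger$.
\end{proof}

\begin{lemma}\label{l:pois}
Let $D$ be a sum of independent Bernoulli variables with $\E D=\lambda$, and let $\psi(d)=\gamma\sqrt d+(1-\gamma)\min\{d,1\}$. Then $\E(D-\lambda)_+\le\E\psi(D)$.
\end{lemma}

\begin{proof}
The function $d\mapsto(d-\lambda)_+-\psi(d)$ is convex. Any convex $f$ satisfies $f(k)\ge f(0)+k(f(1)-f(0))$ for all integers $k\ge0$. So replacing a Bernoulli summand by a Poisson variable with the same mean cannot decrease the expectation of a convex function. We may therefore assume that $D$ is Poisson.

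Let $k=\lfloor\lambda\rfloor+1$. The identity $\lambda\Pp(D=j)=(j+1)\Pp(D=j+1)$ gives $\E(D-\lambda)_+=k\Pp(D=k)$. If $\lambda<1$, this equals $\Pp(D=1)$, which is at most $\E\psi(D)$ because $\psi(1)=1$.

If $\lambda\ge1$, Stirling's bound gives $\Pp(D=k)\le e^{-k}k^k/k!\le\gamma/\sqrt k$, so $\E(D-\lambda)_+\le\gamma\sqrt{\lambda+1}$. By \eqref{e:root},
\[
\gamma\sqrt{\lambda+1}-\gamma\E\sqrt D\le\frac{\gamma}{\sqrt{\lambda+1}}<0.29<(1-\gamma)(1-e^{-1})\le(1-\gamma)\Pp(D\ge1).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:suff}
\textup{(a)} Let $\underline\sigma^2=\min_{g\in\G_c}\Var Y(g)/m(g)$. If $\min\{N_1,N_2\}\,\underline\sigma^2\to\infty$, which is Assumption~2(s) of AAM, then Assumption~\ref{a:nd}(s) holds.

\textup{(b)} In an unweighted model with $\mu_{\max}:=\max_{ij}\mu_{ij}\le1/2$, condition \eqref{e:degcond} implies $\kappa=o(\tau)$. If also $\mu_{\max}\to0$, then $\|\mu\|_\dagger=o(\tau)$.
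\end{lemma}

\begin{proof}
(a) We have $s^2\ge N_1N_2\underline\sigma^2\to\infty$. Fewer than half of the rows have total variance below $N_2\underline\sigma^2$, since otherwise pairing those rows with all columns would contradict the definition of $\underline\sigma$. The analogous statement holds for columns. By \eqref{e:root}, $\tau/(N_1+N_2)\to\infty$. Since $\|\epsilon_v\|_3^3\le2B\|\epsilon_v\|_2^2$, H\"older's inequality gives $\kappa\le(2B)^{1/3}(N_1+N_2)^{1/3}\tau^{2/3}=o(\tau)$.

(b) From $\E|\epsilon_{ij}|\le2\mu_{ij}$ and $\E|\epsilon_{ij}|^3\le\mu_{ij}$ we get $\E\|\epsilon_v\|_3\le2\min\{d_v,d_v^{1/3}\}$. From $|\epsilon_{ij}|\ge Y_{ij}/2$ and \eqref{e:root} we get $\E\|\epsilon_v\|_2\ge\min\{d_v,d_v^{1/2}\}/(2\sqrt2)$. Finally,
\[
\|\mu_v\|_2\le\min\{d_v,\sqrt{\mu_{\max}d_v}\}\le\min\{d_v,d_v^{1/3}\}+\sqrt{\mu_{\max}}\,\min\{d_v,d_v^{1/2}\}.
\]
Summing these three bounds over $v$ proves (b).
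\end{proof}

\subsection{Propositions}

\begin{proof}[Proof of Proposition~\ref{p:cover}]
Since $\epsilon=X-\E X$, we have $\kappa\le2\E\|X\|_\ddagger$. For each interval we exhibit at most three Lipschitz functions of $Y$ with nonpositive mean. By Lemma~\ref{l:conc}(b) and (c), with probability at least $1-\alpha$ each of them is at most $\hat r$ times its Lipschitz constant. We check that the collection covers on this event.

\medskip\noindent\textbf{Step 1: the midpoint interval.}
Apply Lemma~\ref{l:flip}(a) with every sign reversed:
\[
\E\Lambda(\pm(\Delta-\epsilon))\le\E\Lambda(\pm(\Delta+\epsilon))+2\kappa\le\E\|X\|_\G+4\E\|X\|_\ddagger .
\]
The two functions $\Lambda(\pm(\Delta-\epsilon))-\|X\|_\G-4\|X\|_\ddagger$ thus have nonpositive mean, and they are $10$-Lipschitz. The function $\|\Delta\|_\G-\|X\|_\G$ is $1$-Lipschitz and has nonpositive mean by Jensen's inequality. On the event above,
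\[
\|\Delta-\epsilon\|_\G\le\|X\|_\G+4\|X\|_\ddagger+10\hat r,\qquad \|\Delta\|_\G\le\|X\|_\G+\hat r .
\]
Now $\theta(g)-\frac12(\hat\theta(g)+\theta^0(g))=(\Delta-\epsilon)(g)/(2m(g))$ and $\theta(g)-\theta^0(g)=\Delta(g)/m(g)$. So both brackets in \eqref{e:mid} contain $\theta(g)$ for every $g$.

\medskip\noindent\textbf{Step 2: the symmetric interval.}
Use Jensen's inequality in $\eta$, and then Lemma~\ref{l:flip}(a) conditionally on $\eta$, with $\Gamma=\eta\circ\Delta$:
\begin{equation}\label{e:boot}
\E\Lambda(\pm\epsilon)\le\E\Lambda(\eta\circ\Delta\pm\epsilon)\le\E\Lambda(\eta\circ\Delta+\eta\circ\epsilon)+2\kappa\le\E\hat w+2\kappa .
\end{equation}
The two $10$-Lipschitz functions $\Lambda(\pm\epsilon)-\hat w-4\|X\|_\ddagger$ therefore have nonpositive mean. If $X'$ is an independent copy of $X$, then
\[
w\le\E\|X-X'\|_\G=\E\|\eta\circ(X-X')\|_\G\le2\E\hat w .
\]
So the $3$-Lipschitz function $\|\epsilon\|_\G-2\hat w$ also has nonpositive mean. On the event above, $\|\epsilon\|_\G$ is at most the numerator in \eqref{e:sym}.

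\medskip\noindent\textbf{Step 3: the degree interval.}
By Lemmas~\ref{l:dec} and~\ref{l:pois},
\[
\E\Lambda(\pm\epsilon)\le\tfrac12\E\|\epsilon\|_\spadesuit=\sum_v\E(D_v-\E D_v)_+\le\E\sum_v\psi(D_v).
\]
The increments of $\psi$ on the integers lie in $[0,1]$. Hence the two functions $\Lambda(\pm\epsilon)-\sum_v\psi(D_v)$ are $3$-Lipschitz on binary matrices. On the event above, $\|\epsilon\|_\G\le\sum_v\psi(D_v)+3\hat r$, which is the numerator in \eqref{e:deg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:size}]
Each entry of $\epsilon$ is bounded by the Euclidean norm of its column. So every row $i$ satisfies $\|\epsilon_i\|_2^2\le2B\sum_j|\epsilon_{ij}|\le2B\|\epsilon\|_\dagger$, and
\[
\|\epsilon\|_F^2\le\max_i\|\epsilon_i\|_2\sum_i\|\epsilon_i\|_2\le(2B)^{1/2}\|\epsilon\|_\dagger^{3/2}.
\]
By \eqref{e:root} and Jensen's inequality, $s^2/\sqrt{s^2+4B^2}\le\E\|\epsilon\|_F\le(2B)^{1/4}\tau^{3/4}$. Since $s\to\infty$, this gives $\tau\to\infty$ and $s=o(\tau)$.

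Average \eqref{e:rows} with its version for columns for a lower bound, and use Lemmas~\ref{l:conc}(a) and~\ref{l:dec} for an upper bound. This gives
\[
\tfrac14\E\|\epsilon\|_\spadesuit-\tfrac s2\le w\le\tfrac12\E\|\epsilon\|_\spadesuit+s .
\]
Both pairs of bounds on $w/\tau$ now follow from Lemma~\ref{l:sum}. Finally, $\Var\|\epsilon\|_\G\le s^2=o(w^2)$ by Lemma~\ref{l:conc}(a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:exact}]
By Proposition~\ref{p:size}, $w\asymp\tau$, $s=o(\tau)$, and $\|\epsilon\|_\G=w+o_p(\tau)$.

\medskip\noindent\textbf{Part (i).}
If $I(g)$ contains both $\theta(g)$ and $\hat\theta(g)$, then $m(g)|I(g)|\ge|\epsilon(g)|$. So coverage implies $W(I)\ge\|\epsilon\|_\G$. For intervals centered at $\hat\theta(g)$, it implies $W(I)\ge2\|\epsilon\|_\G$.

\medskip\noindent\textbf{Part (ii).}
Draw $Y'$ from $\Pp_F$, and then draw $Y$ from the model $F^{Y'}$. The pairs $(Y'_{ij},Y_{ij})$ are independent across entries, and $Y_{ij}$ has law $(1-t)F_{ij}+tF_{ij}=F_{ij}$. So the marginal law of $Y$ is exactly $\Pp_F$.

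Compute $I$ from $Y$. With probability at least $1-\alpha-o(1)$, it covers the densities of $\mu$. Given $Y'$, with probability at least $1-\alpha-o(1)$ it covers the densities of $\mu+t(Y'-\mu)$, which is the mean matrix of $F^{Y'}$. When both events occur, $W(I)\ge t\|Y'-\mu\|_\G$. The claim follows because $\|Y'-\mu\|_\G/w\to_p1$.

\medskip\noindent\textbf{Part (iii).}
Assumption~\ref{a:ref}(i) gives $\|X\|_F\le\|\epsilon\|_F+\|\Delta\|_\dagger=o_p(\tau)$, so $\hat r=o_p(\tau)$. Together with Assumption~\ref{a:nd}(s), it also gives $\|X\|_\ddagger\le\|\epsilon\|_\ddagger+\|\Delta\|_\dagger=o_p(\tau)$. Assumption~\ref{a:ref}(ii) gives $\|X\|_\G=w+o_p(\tau)$. Since $\Imid(g)$ contains $\hat\theta(g)$ and $\theta^0(g)$,
\[
\|X\|_\G\le W(\Imid)\le\min\big\{\|X\|_\G+4\|X\|_\ddagger+10\hat r,\ \ 2\|X\|_\G+2\hat r\big\}.
\]
Both claims follow.

\medskip\noindent\textbf{Part (iv).}
As in Part (iii), $\hat r$ and $\|X\|_\ddagger$ are $o_p(\tau)$. By Lemmas~\ref{l:sum}, \ref{l:conc}(a) and~\ref{l:flip}(a),
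\[
\E\hat w\le\E\|\eta\circ\epsilon\|_\G+\|\Delta\|_\dagger\le w+2\kappa+s+\|\Delta\|_\dagger .
\]
By \eqref{e:boot} and Lemma~\ref{l:conc}(a), $w\le\E\hat w+2\kappa+s$. Since $\Var\hat w\le s^2$, we conclude that $\hat w=w+o_p(\tau)$. Hence $W(\Isym)=2w+o_p(\tau)$.

In the unweighted case with $\mu^0=0$, we have $\sum_v\sqrt{D_v}=\|Y\|_\dagger$. This equals $\tau+o_p(\tau)$, because $\|\mu\|_\dagger=o(\tau)$ and $\Var\|\epsilon\|_\dagger\le4s^2$. Also $n_+\le\|Y\|_\ddagger=o_p(\tau)$. So $W(\Ideg)=2\gamma\tau+o_p(\tau)$, and $2\gamma=\sqrt{2/\pi}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:two}]
By scaling, take $B=1$. Let $N_1=N_2=2n$, and let $\rho\to0$ with $n\rho\to\infty$. Under $F$, each $Y_{ii}$ with $i\le n$ equals $1$ or $-1$ with probability $\rho$ each, and is $0$ otherwise. All other entries are zero. Then $s^2=2n\rho\to\infty$.

For any $Z$ supported on these $n$ entries,
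\[
\|Z\|_\G=\max\Big\{\sum_i(Z_{ii})_+,\sum_i(Z_{ii})_-\Big\}\ge\frac12\sum_i|Z_{ii}|,
\]
because any groups can be padded with the last $n$ rows and columns. In particular, $w\sim n\rho$.

Draw uniform signs $\eta_1,\dots,\eta_n$. Given them, let $Y_{ii}$ be $\eta_i$ times an independent Bernoulli$(2\rho)$ variable. The marginal law of $Y$ is $\Pp_F$. The conditional model belongs to $\mathcal F_1$ and has means $\mu^\eta_{ii}=2\rho\eta_i$. The sum $\sum_i|Y_{ii}-\mu^\eta_{ii}|$ has mean $4n\rho(1-2\rho)$ and variance at most $2n\rho$. Hence $\|Y-\mu^\eta\|_\G\ge(2-o_p(1))w$.

A valid collection covers the densities of $\mu^\eta$ with probability at least $1-\alpha$. It also contains every $\hat\theta(g)$ with probability at least $1-\alpha$, since each deterministic network is a model in $\mathcal F_1$. When both events occur, $W(I)\ge\|Y-\mu^\eta\|_\G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:minimax}]
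Jensen's inequality gives $\tau\le\sqrt{1+h}\,(N_1\sqrt{N_2\rho}+N_2\sqrt{N_1\rho})$ on $\mathcal R$, which is the last claim.

For the first claim, draw the $p_i$ independently and uniformly from $J=[\rho,(1+h)\rho]$, and write $\mu_p$ for the mean matrix. It suffices to show that the event in the proposition has vanishing probability under the joint law of $(p,Y)$. We condition throughout on any randomization used by $I$, and the bounds below do not depend on it.

\medskip\noindent\textbf{Step 1: reduction to a posterior mean.}
Let $c(g)$ be $m(g)$ times the center of $I(g)$, and put $f(p)=\max_{g\in\G}|\mu_p(g)-c(g)|$. If $I$ covers, then $W(I)\ge2f(p)$.

Given $Y$, the $p_i$ are independent. The law of $p_i$ is Beta$(D_i+1,N_2-D_i+1)$ conditioned on $J$, where $D_i$ is the $i$th row sum. Once $h\le1$,
\begin{equation}\label{e:post}
N_2^2\,\E\Var(p_i\mid Y)\le\E(N_2p_i-D_i)^2\le2N_2\rho .
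\end{equation}
The function $f$ is $N_2$-Lipschitz, so Lemma~\ref{l:conc}(a) gives $\E\Var(f(p)\mid Y)\le2N_1N_2\rho=o(u^2)$. Hence $f(p)=\E[f(p)\mid Y]+o_p(u)$.

\medskip\noindent\textbf{Step 2: two opposite posterior draws.}
Let $Q_i$ be the posterior quantile function of $p_i$, and let the $U_i$ be independent and uniform on $(0,1)$. Put
\[
p_i'=Q_i(U_i),\qquad p_i''=Q_i(1-U_i),\qquad \xi_i=N_2(p_i'-p_i'').
\]
Both $p'$ and $p''$ have the posterior law, and $f(p')+f(p'')\ge\|\mu_{p'}-\mu_{p''}\|_\G$. By \eqref{e:rows},
\[
2\,\E[f(p)\mid Y]\ge\frac12\sum_i\E\big[|\xi_i|\,\big|\,Y\big]-\frac12\,\E\Big[\Big|\sum_i\xi_i\Big|\ \Big|\ Y\Big].
\]
The $\xi_i$ are i.i.d.\ and symmetric, and $\E\xi_i^2\le8N_2\rho$ by \eqref{e:post}. So the last term is $O_p(\sqrt{N_1N_2\rho})=o_p(u)$. The variables $\E[|\xi_i|\mid Y]$ are also i.i.d., with second moment at most $8N_2\rho$. Therefore
\begin{equation}\label{e:mm}
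2f(p)\ge\tfrac12N_1\E|\xi_1|-o_p(u).
\end{equation}

\noindent\textbf{Step 3: the normal limit.}
Put $\omega=\sqrt{\rho/N_2}$. We have $D_1/N_2-p_1=O_p(\omega)$, while $|J|/\omega=h\sqrt{N_2\rho}\to\infty$. So, in probability, $D_1/(N_2\rho)\to1$ and $\operatorname{dist}(D_1/N_2,J^c)/\omega\to\infty$.

Consider any sequence of values of $D_1$ with these two properties. Both Beta parameters diverge. The Beta law, centered at $D_1/N_2$ and divided by $\omega$, then converges to the standard normal law. Conditioning on $J$ removes a vanishing mass, so the standardized posterior quantiles converge to the normal quantiles.

It follows that $\xi_1/\sqrt{N_2\rho}$ converges in distribution to $2\zeta$, with $\zeta$ standard normal. By Fatou's lemma, $\liminf\E|\xi_1|/\sqrt{N_2\rho}\ge2\sqrt{2/\pi}$. With \eqref{e:mm}, this gives $2f(p)\ge\sqrt{2/\pi}\,u-o_p(u)$, and Step~1 completes the proof.
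\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:conj}]
Uniformly on $\mathcal R$, we have $\tau\le(2+o(1))u$ and $s=o(u)$. So $0.39\,\hat{\bar\tau}\le(0.7878+o_p(1))u$. Since $\sqrt{2/\pi}>0.797$, Proposition~\ref{p:minimax} applies with $\delta=0.01$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:split}]
Given $S$, the matrix $S\circ Y$ satisfies Assumption~\ref{a:model} with mean $S\circ\mu$. Given $(S,S\circ Y)$, the matrix $\bar S\circ Y$ satisfies it with mean $\bar S\circ\mu$, and the reference $\bar S\circ\hat\mu$ is fixed. The two means add up to $\mu$. Validity follows from Proposition~\ref{p:cover} and a union bound.

By Lemma~\ref{l:sum}, the width of the first interval is at most a constant multiple of $\|S\circ Y\|_\dagger+1$. This is $o_p(\tau)$, since Jensen's inequality gives $\E\|S\circ Y\|_\dagger\le\sqrt\beta\,\E\|Y\|_\dagger$.

The residual matrix of the second interval is $X=\bar S\circ\epsilon+\bar S\circ(\mu-\hat\mu)$. In each of the three norms that enter \eqref{e:mid}, the last term has size at most $2\sum_{ij}|\hat\mu_{ij}-\mu_{ij}|=o_p(\tau)$. Thus $\|X\|_\ddagger\le\|\epsilon\|_\ddagger+o_p(\tau)$ and $\|X\|_F\le\|\epsilon\|_F+o_p(\tau)$, and both are $o_p(\tau)$. Also
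\[
\|X\|_\G\le\|\epsilon\|_\G+\|S\circ\epsilon\|_\G+o_p(\tau).
\]
The matrix $S\circ\epsilon$ is a noise array, so Lemmas~\ref{l:conc}(a), \ref{l:dec} and~\ref{l:sum} give $\E\|S\circ\epsilon\|_\G\le\sqrt\beta\,\tau+s=o(\tau)$. Hence $W(\Isplit)\le w+o_p(\tau)$, and $\tau\asymp w$ by Proposition~\ref{p:size}.
\end{proof}

\end{document}
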